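# Near-Optimal Transfer Risk for Task-level Differentially Private Meta Learning

Claude

*Autonomous unpublished manuscript*

## Abstract

We study meta learning under task-level differential privacy, with $K$ training tasks of $n$ samples each and a convex $L$-Lipschitz loss on a domain of diameter $M$ in $\mathbb R^d$. For tasks whose optimal parameters have a known spread $V$, Zhou and Bassily obtained excess transfer risk $O\big(LV/\sqrt n+LM/\sqrt K+LM\sqrt{d\log(1/\delta)}/(\epsilon K)\big)$. The last two terms do not decrease with $n$. We prove the bound

$$O\left(\frac{L}{\sqrt n}\Big(V+\frac{M}{\sqrt K}+M\alpha\sqrt{\min\{n,\log(e/\alpha)\}}\Big)\right),\qquad \alpha=\min\Big\{1,\frac{d}{\epsilon K},\frac{\sqrt{d\log(1/\delta)}}{\epsilon K}\Big\}.$$

It needs no further assumption on the loss, needs no knowledge of $V$, and covers pure differential privacy. We show that all three terms are necessary, except possibly for the square-root factor multiplying $M\alpha$. We then show that this factor is also necessary over a polynomially wide range of dimensions, where the minimax risk is thus determined up to constants.

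## 1 Introduction

A meta learner uses data from earlier tasks to produce a learning rule for a new task. When each task belongs to a person or an institution, the published rule should protect every training dataset in its entirety. This requirement is called task-level differential privacy (DP).

For convex Lipschitz losses, the best guarantee we know of is due to Zhou and Bassily [1, Theorem 5]. They learn the center of a quadratic regularizer by noisy SGD and obtain excess transfer risk

$$O\left(\frac{LV}{\sqrt n}+\frac{LM}{\sqrt K}+\frac{LM\sqrt{d\log(1/\delta)}}{\epsilon K}\right).\tag{1}$$

Training on the new task alone already gives $O(LM/\sqrt n)$. Hence (1) certifies a gain only when $K\gg n+\sqrt{nd\log(1/\delta)}/\epsilon$: the more data each task has, the more tasks are needed. The reason is that a task's meta gradient can have norm of order $L$, and the noise is calibrated to that norm.

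We use a regularizer that is quadratic near its center and grows almost linearly away from it. Its meta gradients have norm $\tilde O(L/\sqrt n)$ on every dataset, however heterogeneous the tasks are. Our contributions are as follows.

- We divide the second term of (1) by $\sqrt n$, and the third by $\sqrt{n/\min\{n,\log(e/\alpha)\}}$ (Theorem 6). The number of tasks needed to reach risk $O(LV/\sqrt n)$ no longer depends on $n$.
- Our algorithms learn the scale of the regularizer together with its center, so they do not need $V$. The guarantee holds for a similarity measure that can be much smaller than $V$. A one-pass variant gives pure DP.
- We prove lower bounds against all task-level DP meta algorithms, with arbitrary base learners. The first matches the upper bound up to the square-root factor on the privacy term (Theorem 7). The second shows that this factor cannot be removed in general, even if all tasks share a minimizer (Theorem 8).

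**Related work:** The closest work is [1], whose setting we keep. It builds on the non-private analysis of Denevi et al. [2]. Khodak et al. [3] learn an initialization and a step size by minimizing a regret upper bound, and obtain non-private guarantees in which the meta-level error also decreases with $n$. Denevi et al. [4] learn the bias of a parameter-free online learner. We use both ideas. Li et al. [5] study private meta learning with record-level privacy and quadratic growth.

In user-level DP convex optimization, the rate $\frac{LM}{\sqrt n}\big(\frac1{\sqrt K}+\frac{\sqrt d}{\epsilon K}\big)$ is known up to logarithms [6], and has been extended to heavy tails [7]. Those results assume that all users sample from one distribution, so that their average gradients concentrate around a common vector. In our setting this can fail even when $V=0$. Bietti et al. [8] allow heterogeneous users with smooth losses, but their privacy term does not decrease with $n$.

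Our base learner combines an exponential potential in the style of McMahan and Orabona [9] with a constraint reduction of Cutkosky [10]. The analysis of the meta algorithms draws on the stability of noisy gradient methods [11], on-average stability [12], and phased SGD [13]. The lower bounds draw on the score attack [14], the use of group privacy to gain a factor $\sqrt{\log(1/\delta)}$ [15], and supersample symmetrization [16]. The extra factor in Theorem 8 is related to the price of adapting to an unknown distance [17]. Here it is privacy that forces the learner to pay that price.

## 2 Preliminaries

**Distributional setup:** Tasks $\mu_1,\dots,\mu_K$ are drawn independently from a meta distribution $\rho$, and task $k$ holds $Z_k\sim\mu_k^n$. The parameter space $\mathcal W\subset\mathbb R^d$ is closed and convex. Norms are Euclidean and logarithms are natural.

**Task losses:** We write $R_\mu(w)=\mathbf E_{z\sim\mu}\ell(w,z)$, $R_Z(w)=\frac1n\sum_{z\in Z}\ell(w,z)$, and $W_\mu=\arg\min_{\mathcal W}R_\mu$.

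**Meta learning:** A meta algorithm maps $(Z_1,\dots,Z_K)$ to a learner $\mathcal A:\mathcal Z^n\to\mathcal W$. The excess transfer risk of $\mathcal A$ is

$$\Delta\mathcal E_n(\mathcal A;\rho)=\mathbf E_{\mu\sim\rho}\mathbf E_{Z\sim\mu^n}R_\mu(\mathcal A(Z))-\mathcal E_\rho,\qquad \mathcal E_\rho=\mathbf E_{\mu\sim\rho}\min_{\mathcal W}R_\mu .$$

**Task similarity:** The measure used in [1] is $V^2=\min_{h\in\mathcal W}\mathbf E_\mu\,\mathrm{dist}(h,W_\mu)^2$. With $\varphi(t)=t\sqrt{\log(1+t)}$, define

$$V_*=\inf\Big\{s>0:\ \min_{h\in\mathcal W}\mathbf E_\mu\,\varphi\big(\mathrm{dist}(h,W_\mu)/s\big)\le1\Big\}.$$

Since $\varphi(t)\le t^{3/2}$, we have $V_*\le V\le M$. The gap can be large. If all but a fraction $p$ of the tasks share a minimizer, then $V_*=O(Mp\sqrt{\log(e/p)})$, while $V$ can be of order $M\sqrt p$.

**Task-level differential privacy:** A meta algorithm $\mathcal M$ is $(\epsilon,\delta)$-DP at task level if $P(\mathcal M(\bar Z)\in E)\le e^\epsilon P(\mathcal M(\bar Z')\in E)+\delta$ for every event $E$ and all collections $\bar Z,\bar Z'$ that differ in one dataset. Throughout, $0<\epsilon\le1$ and $0\le\delta\le1/4$. We set

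$$\alpha_{\rm app}=\frac{\sqrt{d\log(1/\delta)}}{\epsilon K},\qquad \alpha_{\rm pure}=\frac d{\epsilon K},\qquad \alpha=\min\{1,\alpha_{\rm app},\alpha_{\rm pure}\},$$

with $\alpha_{\rm app}=\infty$ if $\delta=0$. We use two standard facts.

*Gaussian composition* [18]. Adding $\mathcal N(0,\sigma^2I)$ to each of $T$ adaptive queries of sensitivity $S$ is $(\tau+2\sqrt{\tau\log(1/\delta)},\delta)$-DP, where $\tau=TS^2/(2\sigma^2)$. In particular, $\sigma^2=4TS^2\log(1/\delta)/\epsilon^2$ gives $(\epsilon,\delta)$-DP.

*Group privacy.* For collections that differ in $N$ datasets, the DP inequality holds with parameters $(N\epsilon,\ \delta Ne^{N\epsilon})$.

**Assumption 1.** *Each $\ell(\cdot,z):\mathbb R^d\to\mathbb R$ is convex and $L$-Lipschitz, and $\mathcal W$ has diameter at most $M$.*

## 3 Learning with an Almost Linear Regularizer

Fix an accuracy parameter $\beta\in(0,1]$, to be chosen in Section 4, and put

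$$G=\frac L{\sqrt n},\qquad s_0=\beta M,\qquad B=\min\big\{\sqrt n,\ 4\sqrt{\log(e/\beta)}\big\},\qquad \psi(y)=e^{y^2/64}-1 .$$

For a displacement $v$ and a scale $s\ge s_0$, the regularizer is

$$H(v,s)=\max_{\|\theta\|\le B}\big\{\langle\theta,v\rangle+s\,(1-\psi(\|\theta\|))\big\}.\tag{2}$$

It is jointly convex, and it is $B$-Lipschitz in $v$.

**Base learner:** The function $H$ is not strongly convex in $v$, so the usual stability argument for regularized empirical risk minimization does not apply. We use instead an online learner whose average regret is at most $GH$.

---

**Algorithm 1:** base learner with bias $h\in\mathcal W$ and scale $s\ge s_0$

Set $\theta_0=0$, $b_i=(2-i/n)/16$ and $c_i=e^{(1-i/n)/8}$. For $i=1,\dots,n$:

1. Let $p_i=2b_ic_{i-1}e^{b_i\|\theta_{i-1}\|^2}\theta_{i-1}$, $\ \tilde w_i=h+sp_i$, and $w_i=\mathrm{Proj}_{\mathcal W}(\tilde w_i)$.
2. Let $\nu_i$ be the unit vector along $\tilde w_i-w_i$, or $0$ if $\tilde w_i=w_i$.
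3. Take $g_i\in\partial\ell(w_i,z_i)$ and set $\tilde g_i=g_i+(-\langle g_i,\nu_i\rangle)_+\,\nu_i$.
4. Set $\theta_i=\theta_{i-1}-\tilde g_i/(L\sqrt n)$.

**Output:** $\frac1n\sum_{i=1}^n w_i$.

---

**Lemma 2.** *(Regret) For every dataset $Z$ and every $u\in\mathcal W$,*

$$\frac1n\sum_{i=1}^n\ell(w_i,z_i)\le R_Z(u)+G\,H(h-u,s).$$

**Meta algorithm:** The meta algorithm chooses both $h$ and $s$. We encode them as

$$x=(h,\ s/\sqrt\beta)\in\mathcal X:=\mathcal W\times[s_0/\sqrt\beta,\infty),$$

and write $\mathcal A_x$ for the corresponding base learner. The rescaling keeps the last coordinate from dominating the sensitivity. We start from $x_0=(h_0,s_0/\sqrt\beta)$, where $h_0\in\mathcal W$ is arbitrary.

### 3.1 Meta loss and proxy transfer risk

Define the meta loss and the proxy for the excess transfer risk by

$$L_Z(x)=\min_{w\in\mathcal W}\big\{R_Z(w)+2G\,H(h-w,s)\big\},\qquad F(x)=\mathbf E_\mu\mathbf E_{Z\sim\mu^n}L_Z(x)-\mathcal E_\rho .\tag{3}$$

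Let $\hat w$ attain the minimum in (3), and let $\theta$ attain the maximum in $H(h-\hat w,s)$. The meta gradient is

$$g_Z(x)=2G\,\Gamma(\theta),\qquad \Gamma(\theta)=\big(\theta,\ \sqrt\beta\,(1-\psi(\|\theta\|))\big).$$

**Proposition 3.** *Let $\Lambda=128G/s_0$ and $D=4GB$. Under Assumption 1, the following hold on $\mathcal X$.*

1. *Each $L_Z$ is convex and $\Lambda$-smooth with gradient $g_Z$. The map $x\mapsto x-\eta g_Z(x)$ is nonexpansive for $0\le\eta\le2/\Lambda$.*
2. *$\|g_Z(x)\|\le D$ for every dataset $Z$.*
3. *$\Delta\mathcal E_n(\mathcal A_x;\rho)\le F(x)$.*
4. *$\mathbf E_Z\|g_Z(x)\|^2\le4\Lambda F(x)$.*

Part 2 determines the privacy noise. Part 4, which comes from the factor $2$ in (3), keeps logarithms out of the non-private terms.

## 4 Private Meta Learning with Noisy Gradient Descent

In Algorithm 2, a trusted server broadcasts the current bias and scale and receives meta gradients. As in [1], the privacy guarantee covers all broadcast iterates.

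---

**Algorithm 2:** noisy gradient descent on bias and scale ($\delta>0$)

Set $T=\lceil\beta^{-2}\rceil$, $\ \eta=\frac1{8\Lambda}$, and $\sigma^2=\frac{16TD^2\log(1/\delta)}{\epsilon^2(K+1)^2}$. For $t=0,\dots,T-1$:

1. The server broadcasts $x_t$, and each task $k$ returns $g_{Z_k}(x_t)$.
2. The server draws $\xi_t\sim\mathcal N(0,\sigma^2I_{d+1})$ and sets
$$x_{t+1}=\mathrm{Proj}_{\mathcal X}\Big(x_t-\eta\Big(\frac1{K+1}\sum_{k=1}^Kg_{Z_k}(x_t)+\xi_t\Big)\Big).$$

**Output:** $\bar x=\frac1T\sum_{t=1}^Tx_t$.

---

**Theorem 4.** *(Privacy guarantee) Under Assumption 1, the sequence $(x_1,\dots,x_T)$ is $(\epsilon,\delta)$-DP at task level.*

*Proof.* By Proposition 3, each query has sensitivity at most $2D/(K+1)$. Apply Gaussian composition. $\square$

**Theorem 5.** *(Utility guarantee) Under Assumption 1, if $\beta\ge K^{-1/2}$ and $B\alpha_{\rm app}\le4\beta$, then*

$$\mathbf EF(\bar x)\le1000\,G\,(V_*+\beta M).$$

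Appendix B gives a one-pass method, Algorithm 3, which satisfies the same bound with constant $4000$. That method can also be run with pure DP, in which case $\alpha_{\rm pure}$ replaces $\alpha_{\rm app}$. Together these bounds give our main result.

**Theorem 6.** *(Transfer risk) Under Assumption 1, there is a task-level $(\epsilon,\delta)$-DP meta algorithm, using no information about $\rho$, whose output $\mathcal A$ satisfies, for every $\rho$,*

$$\mathbf E\,\Delta\mathcal E_n(\mathcal A;\rho)\le\frac{4000\,L}{\sqrt n}\left(V_*+\frac M{\sqrt K}+M\alpha\sqrt{\min\{n,\log(e/\alpha)\}}\right).\tag{4}$$

*For $\delta>0$, the bound with $\min\{1,\alpha_{\rm app}\}$ in place of $\alpha$ is attained with all broadcast iterates private.*

*Proof.* Let $\beta=\min\big\{1,\ K^{-1/2}+\alpha\sqrt{\min\{n,\log(e/\alpha)\}}\big\}$.

If $\beta=1$, output $\mathcal A_{x_0}$ without reading the data. In this case $B\le4$, so $H(v,M)\le5M$ whenever $\|v\|\le M$. Lemma 2 with $u\in W_\mu$ and online-to-batch conversion give excess risk at most $5GM$.

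If $\beta<1$, then $\alpha<1$, so $\alpha$ equals $\alpha_{\rm app}$ or $\alpha_{\rm pure}$. Since $\beta\ge\alpha$, we have $B\le4\sqrt{\min\{n,\log(e/\alpha)\}}$, and hence $B\alpha\le4\beta$. Run Algorithm 2 if $\alpha=\alpha_{\rm app}$, and the pure version of Algorithm 3 otherwise. Theorems 4, 5, 11 and 12 and part 3 of Proposition 3 give (4).

The same argument with $\min\{1,\alpha_{\rm app}\}$ and Algorithm 2 proves the last statement. $\square$

Up to constants, which we have not optimized, each term of (4) is at most the corresponding term of (1). To reach risk $O(LV/\sqrt n)$, bound (1) asks for

$$K\gtrsim n\frac{M^2}{V^2}+\sqrt n\,\frac MV\,\frac{\sqrt{d\log(1/\delta)}}\epsilon,$$

whereas (4) asks only for

$$K\gtrsim\frac{M^2}{V^2}+\sqrt{\log\frac{eM}V}\;\frac MV\,\frac{\sqrt{d\log(1/\delta)}}\epsilon .$$

**Communication cost:** Algorithm 2 runs for at most $K$ rounds. Unlike the mini-batch method of [1], it contacts every task in every round. Algorithm 3 uses each task at most once, but its intermediate iterates must remain inside the trusted computation.

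**Note:** The inner problem (3) need not be solved exactly. By inequality (5) in Appendix A with $x'=x$, a $\tau$-approximate minimizer gives a gradient with error at most $b=\sqrt{2\Lambda\tau}$ and norm still at most $D$. Theorem 4 is therefore unaffected. By nonexpansiveness, the bound of Theorem 5 increases by at most $D\eta Tb$. Inverse polynomial accuracy in these convex problems thus suffices.

## 5 Lower Bounds

Let $\mathfrak R(V)$ denote the minimax expected excess transfer risk,

$$\mathfrak R(V)=\sup_{(\mathcal W,\ell)}\ \inf_{\mathcal M}\ \sup_\rho\ \mathbf E\,\Delta\mathcal E_n\big(\mathcal M(Z_1,\dots,Z_K);\rho\big).$$

Here $(\mathcal W,\ell)$ satisfies Assumption 1, $\mathcal M$ is task-level $(\epsilon,\delta)$-DP, and $\rho$ has second-moment similarity at most $V$. The algorithm may know $V$ and may output any learner, including a randomized one. No privacy is required for the new task. In this section, $K\ge2$, $\ 0\le\delta\le K^{-2}$ and $0\le V\le M$.

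**Theorem 7.** *(General lower bound) For a universal constant $c_0>0$,*

$$\mathfrak R(V)\ge c_0\,\frac L{\sqrt n}\Big(V+\frac M{\sqrt K}+M\alpha\Big).$$

The privacy term must be proved at $V=0$, where all tasks share a minimizer. We do this with a fingerprinting distribution whose samples never disagree in sign.

**Theorem 8.** *(The additional factor is necessary) Suppose $d\le\epsilon K$, and let $\lambda=\min\{d,\log(e\epsilon K/d)\}$. For a universal constant $c_0>0$,*

$$\mathfrak R(0)\ge c_0\,\frac{LM}{\sqrt n}\cdot\frac{\sqrt{d\lambda}}{\epsilon K}\cdot\sqrt{\min\{n,\lambda\}}.$$

In the construction, a few task types benefit from a long step in a direction of their own, and the other types are harmed by such a step. Privacy hides which types are the exceptional ones. A new task must then decide from its own sample, at a very small false positive rate.

**Corollary 9.** *(Minimax rate) Fix $\omega\in(0,1)$ and $A\ge2$. If $K^{-A}\le\delta\le K^{-2}$ and $\log K\le d\le\epsilon K^{1-\omega}$, then for all $n$ and $V$,*

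$$\mathfrak R(V)=\Theta_{\omega,A}\left(\frac L{\sqrt n}\Big(V+\frac M{\sqrt K}+M\alpha\sqrt{\min\{n,\log(e/\alpha)\}}\Big)\right).$$

*Proof.* In this range, $\lambda\ge\omega\log K$, $\ \alpha\le\sqrt{Ad\log K}/(\epsilon K)$, and $\log(e/\alpha)\le\log(eK)\le3\log K$. Combine Theorems 6, 7 and 8. $\square$

For example, take $V=0$, $\epsilon=K^{-1/4}$, $d=\lfloor K^{2/3}\rfloor$, $\delta=K^{-2}$ and $n\ge\log K$. The privacy term dominates, and the minimax risk is $\Theta(LMK^{-5/12}\log K/\sqrt n)$. Outside the range of Corollary 9, Theorem 7 still shows that (4) is optimal up to constants whenever its first two terms dominate the third.

## 6 Conclusion and Future Work

With an almost linear regularizer, the sampling error across tasks and the cost of task-level privacy both decrease as $1/\sqrt n$. The resulting rate is attained without knowing the task similarity. For $\delta\le K^{-2}$, it is minimax optimal up to a factor of at most $\sqrt{\log(e/\alpha)}$ on the privacy term, and up to constants in the range of Corollary 9.

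We have not determined whether this factor is needed in the remaining cases, in particular when $d\gg\epsilon K$, or under pure DP in high dimension. We also do not know whether (4) can be attained in one pass with all iterates public.

## A Proofs of results in Sections 3 and 4

### A.1 Auxiliary lemmas

**Proof of Lemma 2.** Step 3 either leaves $g_i$ unchanged or removes its component along $\nu_i$. Hence $\|\tilde g_i\|\le L$ and $\langle\tilde g_i,\tilde w_i-w_i\rangle\ge0$. The projection satisfies $\langle\nu_i,w_i-u\rangle\ge0$. Therefore

$$\ell(w_i,z_i)-\ell(u,z_i)\le\langle g_i,w_i-u\rangle\le\langle\tilde g_i,w_i-u\rangle\le\langle\tilde g_i,\tilde w_i-u\rangle .$$

Let $a_i=\theta_i-\theta_{i-1}$, so that $\|a_i\|^2\le1/n$. Put $\Phi_i=c_ie^{b_i\|\theta_i\|^2}$ and $t_i=2b_i\langle\theta_{i-1},a_i\rangle$. Since $b_i\le1/8$, we have $c_ie^{b_i/n}\le c_{i-1}$ and

$$t_i^2\le\frac{\|\theta_{i-1}\|^2}{16n}=(b_{i-1}-b_i)\|\theta_{i-1}\|^2.$$

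The inequality $e^t\le t+e^{t^2}$ now gives

$$\Phi_i\le c_{i-1}e^{b_i\|\theta_{i-1}\|^2}e^{t_i}\le\Phi_{i-1}+\langle a_i,p_i\rangle .$$

Write $y=\|\theta_n\|\le\sqrt n$. Summing over $i$ yields $\sum_i\langle a_i,p_i\rangle\ge e^{y^2/16}-2$, and so

$$\frac1n\sum_i\langle\tilde g_i,\tilde w_i-u\rangle=G\Big(\langle\theta_n,u-h\rangle-s\sum_i\langle a_i,p_i\rangle\Big)\le G\Big(y\|u-h\|+s\big(2-e^{y^2/16}\big)\Big).$$

If $y>B$, then $B=4\sqrt{\log(e/\beta)}$. In that case the last bracket is decreasing in $y$ on $[B,\infty)$, because its derivative there is at most $M-s_0(B/8)(e/\beta)<0$. We may thus replace $y$ by $\min\{y,B\}$. Since $2-e^{y^2/16}\le1-\psi(y)$, the bracket is at most $H(h-u,s)$. $\square$

**Proof of Proposition 3.** Using $\log u\le\sqrt u$ with $u=e/\beta$, we get

$$\psi'(B)=\frac B{32}e^{B^2/64}\le\frac18\sqrt{\log u}\;u^{1/4}\le\beta^{-1/2}.$$

So $\Gamma$ is $\sqrt2$-Lipschitz on the ball of radius $B$. The power series of $\psi$ shows that $\theta\mapsto\psi(\|\theta\|)$ is $\frac1{32}$-strongly convex. Hence the maximizer in (2) is unique and equals $\nabla_vH(v,s)$.

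*Part 1.* Let $\hat w$ and $\theta$ correspond to $x$. First-order optimality of $\hat w$ gives

$$R_Z(w)\ge R_Z(\hat w)+2G\langle\theta,w-\hat w\rangle\qquad\text{for all }w\in\mathcal W.$$

Let $x'=(h',s'/\sqrt\beta)\in\mathcal X$, and let $\theta'$ be the maximizer in $H(h'-w,s')$. By strong concavity,

$$H(h'-w,s')\ge\langle\theta,h'-w\rangle+s'(1-\psi(\|\theta\|))+\frac{s_0}{64}\|\theta-\theta'\|^2 .$$

Add $2G$ times this inequality to the previous one, and use the Lipschitz bound on $\Gamma$. This gives

$$R_Z(w)+2GH(h'-w,s')\ge L_Z(x)+\langle g_Z(x),x'-x\rangle+\frac{\|g_Z(x)-2G\Gamma(\theta')\|^2}{2\Lambda}.\tag{5}$$

Take $w$ to be a minimizer for $x'$. The left side becomes $L_Z(x')$, and $2G\Gamma(\theta')=g_Z(x')$. Thus $L_Z$ is convex with subgradient $g_Z$, and the case $x'=x$ shows that $g_Z$ does not depend on the choice of $\hat w$. Adding the same inequality with $x$ and $x'$ exchanged gives

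$$\langle g_Z(x)-g_Z(x'),x-x'\rangle\ge\|g_Z(x)-g_Z(x')\|^2/\Lambda.$$

This implies both smoothness and nonexpansiveness.

*Part 2.* Let $y=\|\theta\|$. Since $\psi(y)\le y\psi'(B)\le y/\sqrt\beta$ and $B\ge1$,

$$\|g_Z(x)\|^2\le4G^2(1+2y^2)\le D^2.\tag{6}$$

*Parts 3 and 4.* Lemma 2 with $u=\hat w$ gives $\frac1n\sum_i\ell(w_i,z_i)+GH(h-\hat w,s)\le L_Z(x)$. Given $\mu$, the iterate $w_i$ is independent of $z_i$. Taking expectations and using convexity of $R_\mu$,

$$\Delta\mathcal E_n(\mathcal A_x;\rho)+G\,\mathbf EH(h-\hat w,s)\le F(x).\tag{7}$$

Both terms on the left are nonnegative, which proves part 3.

The norm $y$ of the maximizer in $H(v,s)$ satisfies

$$s\psi'(y)\le\|v\|.\tag{8}$$

Since $y\psi'(y)\ge2\psi(y)$, it follows that $H(v,s)\ge s(1+\psi(y))\ge s_0(1+y^2/64)$. By (6),

$$\|g_Z(x)\|^2\le\frac{512G^2}{s_0}H(h-\hat w,s)=4\Lambda G\,H(h-\hat w,s).$$

Part 4 now follows from (7). $\square$

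**Lemma 10.** *(Comparator) Let $s_*=V_*+s_0$. There is an $x_*\in\mathcal X$ with $F(x_*)\le210Gs_*$ and $\|x_0-x_*\|^2\le Ms_*/\beta$.*

*Proof.* Let $t=\|v\|/s$. By (8), $y\le\max\{32,\,8\sqrt{\log(1+t)}\}$. Since $t\le2+\varphi(t)$,

$$H(v,s)\le s(1+ty)\le s\,(65+40\varphi(t)).$$

Because $s_*>V_*$, some $h_*\in\mathcal W$ satisfies $\mathbf E\varphi(\mathrm{dist}(h_*,W_\mu)/s_*)\le1$. Let $x_*=(h_*,s_*/\sqrt\beta)$. Substituting $w=\mathrm{Proj}_{W_\mu}(h_*)$ in (3) gives $F(x_*)\le210Gs_*$. Finally, $V_*\le M$ gives $\|x_0-x_*\|^2\le M^2+V_*^2/\beta\le Ms_*/\beta$. $\square$

### A.2 Proof of Theorem 5

Let $N=K+1$, and draw one more independent task dataset $Z_N$. Write $f_k=L_{Z_k}-\mathcal E_\rho$ and $\hat F=\frac1N\sum_{k=1}^Nf_k$. We compare runs that share the starting point and the noise:

- the run $\tilde x_t$ uses the gradient $\nabla\hat F$;
- the run $x^k_t$ uses the gradient $\nabla\hat F-\nabla f_k/N$.

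Algorithm 2 is the run $x^N_t$. Each run $x^k$ has the same law as $x^N$ and is independent of $Z_k$.

*Optimization.* Consider one step $x=\tilde x_t$, $x^+=\tilde x_{t+1}$. Convexity, smoothness and the projection inequality give

$$\hat F(x^+)-\hat F(x_*)\le\frac{\|x-x_*\|^2-\|x^+-x_*\|^2}{2\eta}-\Big(\frac1{2\eta}-\frac\Lambda2\Big)\|x^+-x\|^2-\langle\xi_t,x^+-x_*\rangle .$$

We have $-\langle\xi_t,x^+-x\rangle\le\eta\|\xi_t\|^2+\|x^+-x\|^2/(4\eta)$ and $\mathbf E\langle\xi_t,x-x_*\rangle=0$. Since $\eta\le1/(2\Lambda)$, summing over $t$ gives

$$\frac1T\sum_{t=1}^T\mathbf E\hat F(\tilde x_t)\le F(x_*)+\frac{\|x_0-x_*\|^2}{2\eta T}+\eta(d+1)\sigma^2 .$$

By Lemma 10, the second term is at most $4\Lambda s_0s_*=512Gs_*$. For the third term, use $D\alpha_{\rm app}\le16G\beta$, $\ T\beta^2\le2$ and $\eta=s_0/(1024G)$. These give $\eta(d+1)\sigma^2\le32\eta TD^2\alpha_{\rm app}^2\le16Gs_0$. Hence

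$$\frac1T\sum_{t=1}^T\mathbf E\hat F(\tilde x_t)\le738\,Gs_*.\tag{9}$$

*Stability.* Fix $k$ and let $r_t=\|\nabla f_k(x^k_t)\|$. The map $x\mapsto x-\eta\nabla\hat F(x)$ is an average of nonexpansive maps. By induction, $\|\tilde x_t-x_t^k\|\le\frac\eta N\sum_{\tau<t}r_\tau$. Convexity of $f_k$ and $T\le K$ then give

$$\sum_{t=1}^T\big(f_k(x_t^k)-f_k(\tilde x_t)\big)\le\frac\eta N\sum_{0\le\tau<t\le T}r_\tau r_t\le\frac\eta2\sum_{t=0}^Tr_t^2 .$$

By independence, $\mathbf Ef_k(x^k_t)=\mathbf EF(x_t)$, and part 4 of Proposition 3 gives $\mathbf Er_t^2\le4\Lambda\,\mathbf EF(x_t)$. Also $r_0\le D$. Let $\bar F=\frac1T\sum_{t=1}^T\mathbf EF(x_t)$. Averaging over $k$ and using (9),

$$\bar F\le738\,Gs_*+\frac{\eta D^2}{2T}+\frac14\bar F .$$

Since $B^2\beta^2\le16$, we have $\eta D^2/(2T)\le128\eta G^2\le Gs_0$. Therefore $\mathbf EF(\bar x)\le\bar F\le1000\,Gs_*$. $\square$

## B One-pass Meta Learning and Pure Differential Privacy

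We apply the phased method of [13] to the meta loss (3). Let $K\ge2$. Put $a=\alpha_{\rm pure}$ for the pure version and $a=\alpha_{\rm app}$ for the approximate version.

---

**Algorithm 3:** phased SGD on bias and scale

Set $y_0=x_0$, $\ I=\lfloor\log_2K\rfloor$, and $\eta=1/(2\Lambda\beta^2K)$. For $i=1,\dots,I$:

1. Let $K_i=\lfloor2^{-i}K\rfloor$, $\ \eta_i=4^{-i}\eta$, and $S_i=2\eta_iD$.
2. Starting from $y_{i-1}$, take $K_i$ steps $x\leftarrow\mathrm{Proj}_{\mathcal X}(x-\eta_ig_Z(x))$, each with a new task $Z$. Let $\bar x_i$ be the average of the $K_i$ points at which gradients were evaluated.
3. Set $y_i=\mathrm{Proj}_{\mathcal X}(\bar x_i+\zeta_i)$. In the pure version, $\zeta_i$ has density proportional to $e^{-\epsilon\|\zeta\|/S_i}$. In the approximate version, $\zeta_i\sim\mathcal N(0,\,4S_i^2\epsilon^{-2}\log(1/\delta)\,I_{d+1})$.

**Output:** $y_I$.

---

**Theorem 11.** *(Privacy guarantee) Under Assumption 1, the output is task-level $(\epsilon,0)$-DP in the pure version and $(\epsilon,\delta)$-DP in the approximate version.*

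*Proof.* A task is used in at most one step of one phase $i$. Replacing it changes the result of that step by at most $S_i$, and the later steps are nonexpansive. So $\bar x_i$ has sensitivity at most $S_i$, and the noise makes $y_i$ private. The later phases are post-processing with respect to that task. $\square$

**Theorem 12.** *(Utility guarantee) Under Assumption 1, if $\beta\ge K^{-1/2}$ and $Ba\le4\beta$, then $\mathbf EF(y_I)\le4000\,G(V_*+\beta M)$.*

*Proof.* In the pure version, $\mathbf E\|\zeta_i\|^2=(d+1)(d+2)S_i^2/\epsilon^2$. In both versions, therefore,

$$\mathbf E\|\zeta_i\|^2\le32\eta_i^2D^2a^2K^2.$$

The hypothesis $Ba\le4\beta$ gives $\eta D^2a^2K\le Gs_0$.

Let $\bar x_0=x_*$ and $e_i=\mathbf EF(\bar x_i)$. The point $\bar x_{i-1}$ is independent of the tasks of phase $i$. Apply the standard SGD inequality with this comparator, and bound the squared gradients by part 4 of Proposition 3. This yields

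$$(1-2\eta_i\Lambda)\,e_i\le e_{i-1}+\frac{\mathbf E\|y_{i-1}-\bar x_{i-1}\|^2}{2\eta_iK_i}.$$

Here $2\eta_i\Lambda\le4^{-i}$ and $2\eta_iK_i\ge8^{-i}\eta K$. For $i=1$, Lemma 10 bounds the last term by $16\Lambda s_0s_*=2048Gs_*$. For $i\ge2$, we have $\|y_{i-1}-\bar x_{i-1}\|\le\|\zeta_{i-1}\|$, so the last term is at most $512\cdot2^{-i}Gs_0$. Since $\prod_{i\ge1}(1-4^{-i})\ge2/3$,

$$e_I\le\tfrac32(210+2048+256)\,Gs_*=3771\,Gs_*.$$

Finally, $F$ is $D$-Lipschitz, $\eta_I\le4\eta/K^2$, and $aK\ge1$. The last noise vector therefore adds at most $D\,\mathbf E\|\zeta_I\|\le24\eta D^2a/K\le24Gs_0$. $\square$

## C Proofs of results in Section 5

In each construction, unused coordinates of $\mathcal W$ are fixed at zero. The random seed of a randomized learner is treated as part of the output of the meta algorithm.

### C.1 Proof of Theorem 7

It suffices to prove the three terms separately.

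**The non-private terms.** Take $\mathcal W=[-r,r]$ and $\ell(w,z)=-Lzw$, where $z\in\{\pm1\}$ has mean $\sigma\gamma$ for a uniform sign $\sigma$. Suppose that $t$ of the observations depend on $\sigma$, and let $\gamma=1/(4\sqrt t)$. For either sign, the $\chi^2$ divergence of their law from the uniform law is $(1+\gamma^2)^t-1\le e^{1/16}-1$. The two laws are thus within total variation $1/2$, and the expected excess risk is at least $L\gamma r/2$.

- Drawing a separate sign for each task, with $r=V/2$ and $t=n$, gives $\Omega(LV/\sqrt n)$.
- Using one sign for all tasks, with $r=M/2$ and $t=n(K+1)$, gives $\Omega(LM/\sqrt{nK})$ at similarity zero.

**The privacy term.** Let $c\in(0,1/2]$ be a constant chosen below, and set

$$U=\max\{1,\epsilon K\alpha\},\quad k=\min\{U,\log(1/\delta)\},\quad d_0=\Big\lceil \frac{U^2}k\Big\rceil,\quad m=\Big\lceil \frac Uk\Big\rceil,\quad p=c^2\alpha,\quad\gamma=\frac c{\sqrt n}.$$

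Since $U^2\le d\min\{d,\log(1/\delta)\}$, we have

$$1\le k\le d_0\le d,\qquad m\sqrt k\le2\sqrt{d_0},\qquad\sqrt{d_0}\le2U/\sqrt k.\tag{10}$$

Let $r=M/(2\sqrt{d_0})$ and $\mathcal W=[-r,r]^{d_0}$. For $z\in\{\pm1\}^{d_0}$, let $\ell(w,z)=-L\langle z,w\rangle/\sqrt{d_0}$. For $X\in\{-1,0,1\}^{d_0}$, let $\mu_X$ be the product distribution on $\{\pm1\}^{d_0}$ with mean $\gamma X$.

Put $q(t)=t^2/(1+t^2)$ and $\kappa(t)=\mathrm{sign}(t)\,q(t)$. Draw $\vartheta_1,\dots,\vartheta_{d_0}$ independently from the density $\pi(t)\propto e^{-|t|+\arctan|t|}$, which satisfies $\pi'=-\kappa\pi$. Given $\vartheta$, draw $X_1,\dots,X_m$ with independent entries, where $X_{ij}=\mathrm{sign}(\vartheta_j)$ with probability $q(\vartheta_j)$ and $X_{ij}=0$ otherwise.

The meta distribution gives mass $p/m$ to each $\mu_{X_i}$, which we call type $i$, and the remaining mass to $\mu_0$. The point $r\,\mathrm{sign}(\vartheta)$ minimizes the risk of every task, so the similarity is zero.

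Let $ru$, with $u\in[-1,1]^{d_0}$, be the learner's output on a new task of type $1$. By symmetry, the excess transfer risk averaged over the construction equals

$$\frac{pL\gamma M}{2d_0}\sum_j\mathbf E\big[|X_{1j}|-X_{1j}u_j\big].\tag{11}$$

**Lemma 13.** *(Correlation bound) Fix $\vartheta$ and $i$. Suppose that each $f_j(X_{ij})$ has mean zero and variance at most $4$ given $\vartheta$. Then*

$$\mathbf E\Big[\sum_ju_jf_j(X_{ij})\,\Big|\,\vartheta\Big]\le21c\sqrt{d_0k}+4cd_0\,\mathbf 1\{i=1\}.$$

*Proof.* All expectations are conditional on $\vartheta$. Generate $X_i$ from two independent copies $X^+,X^-$ and uniform signs $\sigma_j$, by setting $X_{ij}=X_j^{\sigma_j}$. Let $Y_j=f_j(X_j^+)-f_j(X_j^-)$, so that $\mathbf E\|Y\|\le\sqrt{8d_0}$. The unused entries $X_j^{-\sigma_j}$ are independent of $u$. The quantity to be bounded therefore equals $\mathbf E\sum_j\sigma_jY_ju_j$.

Condition on $X^\pm$, on the other $X_{i'}$, and on the types of the training tasks. Let $N$ be the number of training tasks of type $i$. Let $P_\sigma$ be the law of the published learner given $\sigma$. Let $Q$ be its law when those $N$ datasets are replaced by a fixed dataset. The law $Q$ does not depend on $\sigma$.

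By group privacy, the measure $\min\{P_\sigma,e^{\epsilon N}Q\}$ has mass at least $1-\delta Ne^{\epsilon N}$. Complete it to a probability measure $P'_\sigma\le e^{\epsilon N}Q$. Then

$$\mathrm{TV}(P_\sigma,P'_\sigma)\le\delta Ne^{\epsilon N},\qquad\mathrm{KL}(P'_\sigma\|Q)\le\epsilon N .$$

Given $\sigma$, the dataset of the new task is independent of the published learner. If $i\ne1$, its law does not depend on $\sigma$. If $i=1$, its KL divergence from the uniform law is at most $d_0n\gamma^2=c^2d_0$.

Replace $P_\sigma$ by $P'_\sigma$. The joint law of $(\sigma,u)$ is then within KL divergence $I=\epsilon N+c^2d_0\mathbf 1\{i=1\}$ of a law under which $\sigma$ is uniform and independent of $u$. Under the latter law, $\sum_j\sigma_jY_ju_j$ is centered and sub-Gaussian with variance proxy $\|Y\|^2$. The Donsker–Varadhan inequality bounds its mean under the modified law by $\|Y\|\sqrt{2I}$. Undoing the replacement costs at most $2\sqrt{d_0}\,\|Y\|\,\delta Ne^{\epsilon N}$.

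It remains to average over $N$ and $Y$, which are independent. The variable $N$ is binomial with mean $\nu=Kp/m\le c^2K\alpha k/U$. Hence $\epsilon\nu\le c^2k$ and $\mathbf E[Ne^{\epsilon N}]\le e\nu e^{2\epsilon\nu}$. If $\delta>0$, then $e^{2\epsilon\nu}\le\delta^{-1/2}$, and (10) gives

$$\sqrt{d_0}\,\delta\,\mathbf E[Ne^{\epsilon N}]\le2ec^2\sqrt k\,K\sqrt\delta\le6c^2\sqrt k .$$

If $\delta=0$, this term vanishes. By Jensen's inequality, the total is at most

$$\sqrt{8d_0}\,\Big(c\sqrt{2k}+c\sqrt{2d_0}\,\mathbf 1\{i=1\}+12c^2\sqrt k\Big).$$

The claim follows because $c\le1/2$. $\square$

We now finish the proof of Theorem 7. Given $X_1,\dots,X_m$, the output $u$ is independent of $\vartheta$. The three probabilities defining $X_{ij}$ are continuously differentiable in $\vartheta_j$, with bounded derivatives. The same is therefore true of $\mathbf E[u_j\mid\vartheta]$.

For $\vartheta_j\ne0$, the score $S_{ij}=\partial_{\vartheta_j}\log P_{\vartheta_j}(X_{ij})$ has conditional mean zero and conditional variance

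$$\frac{q'(\vartheta_j)^2}{q(\vartheta_j)(1-q(\vartheta_j))}=\frac4{(1+\vartheta_j^2)^2}\le4 .$$

Integration by parts, Lemma 13 and (10) give

$$\sum_j\mathbf E[\kappa(\vartheta_j)u_j]=\sum_j\mathbf E\,\partial_{\vartheta_j}\mathbf E[u_j\mid\vartheta]=\sum_{i=1}^m\mathbf E\sum_ju_jS_{ij}\le46cd_0 .$$

Applying Lemma 13 to $X_{1j}-\kappa(\vartheta_j)$ gives $\sum_j\mathbf E[(X_{1j}-\kappa(\vartheta_j))u_j]\le25cd_0$. Adding the two bounds, $\sum_j\mathbf E[X_{1j}u_j]\le71cd_0$.

On the other hand, $\mathbf E|X_{1j}|=\bar q:=\int q\,\pi$, which is a positive universal constant. With $c=\bar q/142$, expression (11) is at least $pL\gamma M\bar q/4=\Omega(LM\alpha/\sqrt n)$. $\square$

### C.2 Proof of Theorem 8

If $\lambda$ is bounded by a universal constant, the claim follows from Theorem 7, because $\alpha\ge\sqrt d/(\epsilon K)$. So assume that $k=\lfloor\lambda\rfloor$ is sufficiently large, and set

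$$c=\frac1{200},\quad J=\Big\lfloor \frac dk\Big\rfloor,\quad N=\lfloor e^{k/16}\rfloor,\quad r=\frac M{2\sqrt J},\quad p=\frac{ck}{\epsilon K},\quad\gamma=\sqrt{\min\{1,ck/n\}}.$$

Choose a set $\mathcal C$ of $N$ unit vectors in $\mathbb R^k$ with pairwise inner products at most $1/2$. Such a set exists by a union bound, since two random normalized sign vectors violate the condition with probability at most $e^{-k/8}$.

**Construction.** Let $\mathcal W$ be the product of $J$ balls of radius $r$ in $\mathbb R^k$, and write $w=(w_1,\dots,w_J)$. A data point is either a null point with zero loss, or a triple $(j,v,y)\in[J]\times\mathcal C\times\{\pm1\}$ with

$$\ell(w,(j,v,y))=\frac L2\Big(-y\langle v,w_j\rangle+\frac\gamma2\big(\langle v,w_j\rangle-r/2\big)_+\Big).$$

Assumption 1 holds. Draw $\vartheta$ uniformly from $\mathcal C^J$. A task has each type $(j,v)$ with probability $p$, and otherwise produces only null points. This is a valid distribution because $JNp\le cde^k/(\epsilon K)\le ce<1$.

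A task of type $(j,v)$ produces points $(j,v,y)$. If $v=\vartheta_j$, then $\mathbf Ey=\gamma$ and we call the type *exceptional*. Otherwise $\mathbf Ey=0$. The point $(r\vartheta_1,\dots,r\vartheta_J)$ minimizes the risk of every task, so the similarity is zero.

Say that the learner *moves* on type $(j,v)$ if its output satisfies $\langle v,w_j\rangle\ge3r/4$. Failing to move on an exceptional type costs excess risk at least $L\gamma r/16$. Moving on any other type $(j,v)$ costs at least the same amount.

**Testing bound.** Fix $j$ and the other coordinates of $\vartheta$. Let $a(v,v')$ be the probability of moving on a new task of type $(j,v)$ when $\vartheta_j=v'$. For $v\ne v'$, we compare the hypotheses $\vartheta_j=v$ and $\vartheta_j=v'$. Under the first, each of the following events has probability at least $3/4$ by Markov's inequality.

- At most $8ck/\epsilon$ training tasks have type $(j,v)$ or $(j,v')$. Their expected number is $2ck/\epsilon$.
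- The likelihood ratio of the new task's labels, for mean $\gamma$ against mean $0$, is at most $4e^{ck}$. Its expectation is $(1+\gamma^2)^n\le e^{ck}$.

The training data under the two hypotheses can be coupled so that they differ only on tasks of these two types. On the intersection of the two events, apply group privacy to the training data, and then change measure for the new labels. This gives

$$a(v,v)\le\tfrac12+\delta Ke^{8ck}+4e^{9ck}a(v,v').$$

Since $K\ge e^{k-1}$ and $\delta\le K^{-2}$, the middle term is at most $1/8$ for large $k$. So either $a(v,v)\le3/4$, or $a(v,v')\ge e^{-9ck}/32$ for all $v'\ne v$. Because $9c<1/16$, in both cases and for large $k$,

$$1-a(v,v)+\sum_{v'\ne v}a(v,v')\ge\frac14\qquad\text{for every }v\in\mathcal C .$$

Sum this inequality over $v$ and divide by $N$. Averaged over $\vartheta_j$, the types of block $j$ then contribute at least $pL\gamma r/64$ to the excess transfer risk. Summing over the blocks, and using $J\ge d/(2k)$ and $k\ge\lambda/2$,

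$$\mathfrak R(0)\ge\frac{JpL\gamma r}{64}=\frac{c\,k\sqrt J\,LM\gamma}{128\,\epsilon K}=\Omega\left(\frac{LM}{\sqrt n}\cdot\frac{\sqrt{d\lambda}}{\epsilon K}\cdot\sqrt{\min\{n,\lambda\}}\right).\qquad\square$$
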